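\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\begin{document}
\title{A Direct Proof of the Sharp R\'enyi-Entropic Isoperimetric Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The R\'enyi-entropic isoperimetric inequality of Wu and Yu is a sharp lower
bound on the product of R\'enyi entropy power and R\'enyi--Fisher information.
They deduced it from sharp Gagliardo--Nirenberg and Sobolev inequalities. We
prove it directly, for every order $\alpha\in(0,\infty)\setminus\{1\}$ and for
densities $p$ with $p^{\alpha/2}\in H^1(\R^n)$. On the line, we complete a
square and apply Jensen's inequality. For $n\ge2$ and $\alpha\ge\frac{n-2}{n}$,
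we symmetrize, change the radial variable, and apply $\log w\le w-1$. This
shows that every decreasing radial ground state is optimal and identifies all
extremizers. No compactness argument or uniqueness theorem for ground states
is used; uniqueness of the decreasing radial ground state is a consequence.
For $\alpha<\frac{n-2}{n}$ the optimal constant is zero.
\end{abstract}

\section{Introduction}

Let $X$ be a random vector in $\R^n$ with density $p$, and let
$\alpha\in(0,1)\cup(1,\infty)$. Its R\'enyi entropy, R\'enyi entropy power, and
R\'enyi--Fisher information are
\[
h_\alpha(p):=\frac{\log\int p^\alpha dx}{1-\alpha},\qquad
N_\alpha(p):=e^{\frac2n h_\alpha(p)},\qquad
I_\alpha(p):=\alpha\frac{\int|\nabla p|^2p^{\alpha-2}dx}{\int p^\alpha dx}
=\frac4\alpha\frac{\int|\nabla p^{\alpha/2}|^2dx}{\int p^\alpha dx}.
\]
The last quantity is twice the derivative of $h_\alpha$ along heat flow, as in
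the de Bruijn identity. We call $p$ \emph{admissible} if
$p^{\alpha/2}\in H^1(\R^n)$, that is, if both integrals in $I_\alpha$ are
finite, the gradient being taken in the weak sense.

For Shannon entropy power and Fisher information, the entropic isoperimetric
inequality reads $N(p)I(p)\ge2\pi en$. Wu and Yu \cite[Theorems 1--5]{WY}
studied its R\'enyi counterpart
\begin{equation}\label{eq:main}
N_\alpha(p)I_\alpha(p)\ge r_{\alpha,n},
\end{equation}
and found the optimal constant $r_{\alpha,n}$ and the extremizers in several
regions of $(\alpha,n)$. Following Bobkov and Roberto \cite{BR}, they rewrite
\eqref{eq:main} as a Gagliardo--Nirenberg inequality. They then quote its sharp
form from Nagy \cite{Nagy} for $n=1$, from Liu and Wang \cite{LW} for $n\ge2$,
and from Aubin \cite{Aubin} and Talenti \cite{Talenti} at the critical order
$\alpha=\frac{n-2}{n}$.

Nagy's argument is elementary, and most of the difficulty lies in $n\ge2$.
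There the established route \cite{Weinstein,LW} is to symmetrize, obtain a
minimizer by compactness, and derive its Euler--Lagrange equation, which has a
free boundary when $\alpha>1$. The minimizer is then identified through a
uniqueness theorem for that equation, such as those of Kwong \cite{Kwong} and
Serrin and Tang \cite{ST}. For $\alpha<1$, the generalized Pohozaev identity of
Shioji and Watanabe \cite{SW} gives a short proof of this last step.

Direct proofs are known in special cases. The order $\alpha=2$ is the sharp
Nash inequality of Carlen and Loss \cite{CL}. Cordero-Erausquin, Nazaret, and
Villani \cite{CNV} proved the sharp Sobolev inequality by mass transport,
together with a different Gagliardo--Nirenberg family whose extremizers are
explicit. Dolbeault, Esteban, Laptev, and Loss \cite{DELL} applied transport to
the present family when $n=1$, and pointed out that their choice of exponents
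has no analogue for $n\ge2$. See also Agueh \cite{Agueh} for a description of
the extremizers through an auxiliary differential equation.

\subsection{Our Contributions}

We give new proofs of \cite[Theorems 1--5]{WY}; Table~\ref{tab} compares the
ingredients.
\begin{enumerate}
\item For $n=1$, one change of variables reduces \eqref{eq:main} to a completed
square and Jensen's inequality. The ranges $\alpha<1$ and $\alpha>1$ are
treated together, and the equality case is immediate.
\item For $n\ge2$ and $\alpha\ge\frac{n-2}{n}$, we compare an arbitrary
decreasing radial function directly with a ground state. This one comparison
replaces the compactness argument, the derivation of the Euler--Lagrange
equation, the uniqueness theorems, and the sharp Sobolev inequality. Beyond
textbook analysis, we quote only the P\'olya--Szeg\H{o} inequality and, to
exclude nonradial extremizers, its equality case.
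\item The restrictions in \cite{WY} that $\alpha\le2$ for $n\ge2$, and that
$\alpha>\frac{2(n-2)}{n+2}$ above the critical order for $n\ge6$, are not
needed. We claim novelty for the proof, not for the underlying
Gagliardo--Nirenberg constants. Two formulas for the extremizers in \cite{WY}
need correcting; see Remarks~\ref{rem:one} and~\ref{rem:two}.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Ingredients in the proofs of \eqref{eq:main} for $\alpha\ne1$}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.19\textwidth}|p{0.35\textwidth}|p{0.35\textwidth}|}
\hline
\textbf{Region} & \textbf{Proof in \cite{WY} and its sources} &
\textbf{This paper}\\ \hline\hline
$n=1$ & Nagy's inequalities, separately for $\alpha<1$ and $\alpha>1$ &
A square and Jensen's inequality (Thm.~\ref{thm:one})\\ \hline
$n\ge2$, $\alpha>\frac{n-2}{n}$ & Symmetrization, compactness,
Euler--Lagrange equation, uniqueness of ground states &
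Symmetrization and comparison with any ground state, one being supplied by
shooting (Thm.~\ref{thm:sub})\\ \hline
$n\ge3$, $\alpha=\frac{n-2}{n}$ & Sharp Sobolev inequality &
The same comparison (Thm.~\ref{thm:crit})\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. Writing Fisher information in the quantile
variable is standard, see e.g.\ \cite{BCG}, and the square used for $n=1$ is
Picone's identity, as it is used for sublinear equations in \cite{BO}. For
$n\ge2$, the first step of the comparison is a radial version of the transport
argument of \cite{CNV,DELL}. For $\alpha<1$, the function $t^\ell H$ of
Lemma~\ref{lem:H} is, up to a factor, the Pohozaev function of \cite{SW} with
one term omitted. The step that we have not seen elsewhere is
\eqref{eq:key}. After logarithms are taken, the error in the transport
argument is bounded below by a total derivative as soon as $H\ge0$.

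\subsection{Organization}

Section~\ref{sec:main} states and proves the results, first for $n=1$ and then
for $n\ge2$. Section~\ref{sec:end} contains concluding remarks. The appendix
recalls the rearrangement inequality and proves the classical fact that a
ground state exists.

\section{R\'enyi-entropic isoperimetric inequality}\label{sec:main}

Throughout, $r_{\alpha,n}$ is the infimum of $N_\alpha(p)I_\alpha(p)$ over
admissible densities.

\subsection{Dimension $n=1$}

Define the probability density
\[
p_*(x):=\frac1L\begin{cases}
(\cos x)^{\frac2{\alpha-1}}1_{[-\frac\pi2,\frac\pi2]}(x),&\alpha>1,\\
(\cosh x)^{\frac2{\alpha-1}},&\alpha<1.
\end{cases}
\]
By the beta integral, the normalizing constant is
\begin{equation}\label{eq:L}
L=\sqrt\pi\,\frac{\Gamma\bigl(\frac{\alpha+1}{2(\alpha-1)}\bigr)}
{\Gamma\bigl(\frac{\alpha}{\alpha-1}\bigr)}\quad(\alpha>1),\qquad
L=\frac{2\alpha\sqrt\pi}{\alpha+1}\,
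\frac{\Gamma\bigl(\frac{\alpha}{1-\alpha}\bigr)}
{\Gamma\bigl(\frac{\alpha+1}{2(1-\alpha)}\bigr)}\quad(\alpha<1),
\end{equation}
and in both cases $\int p_*^\alpha dx=\frac{\alpha+1}{2\alpha}L^{1-\alpha}$.

\begin{thm}\label{thm:one}
\textup{(i)} For $\alpha\in(0,1)\cup(1,\infty)$,
\begin{equation}\label{eq:r1}
r_{\alpha,1}=\frac{2}{|\alpha-1|}
\Bigl(\frac{2\alpha}{\alpha+1}\Bigr)^{\frac{\alpha+1}{\alpha-1}}L^2 .
\end{equation}
The extremizers are exactly the densities $b\,p_*(bx+c)$ with $b>0$ and
$c\in\R$.

\textup{(ii)} As $\alpha\to0$, $\alpha r_{\alpha,1}\to4$. The density
$p=\frac12e^{-|x|}$ is extremal in the limit, in the sense that
$\alpha N_\alpha(p)I_\alpha(p)\to4$.

\textup{(iii)} As $\alpha\to\infty$, $\alpha r_{\alpha,1}\to4\pi^2$, and the
extremizers $p_*$ converge in $L^1$ to $\frac1\pi1_{[-\frac\pi2,\frac\pi2]}$.
\end{thm}

\begin{rem}\label{rem:one}
Inserting \eqref{eq:L} in \eqref{eq:r1} gives the two constants of
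\cite[Theorem 1]{WY}. For $\alpha<1$, the power of $\cosh$ is printed there as
$-\frac{\alpha}{1-\alpha}$. That is the power in $p_*^{\alpha/2}$; the density
itself has the power $-\frac{2}{1-\alpha}$.
\end{rem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Let $p$ be admissible, with distribution function $F$ and quantile function
$F^{-1}$. Put $f=p^{\alpha/2}$ and $P=p^{(\alpha+1)/2}$, so that
$P'=\frac{\alpha+1}{\alpha}\sqrt p\,f'$, and let
$v(y):=\int_0^y(P'/p)\circ F^{-1}$ for $y\in[0,1]$. Since $F^{-1}$ carries
Lebesgue measure to $p\,dx$,
\[
v(F(x))=P(x),\qquad
\int_0^1v'^2=\Bigl(\frac{\alpha+1}{\alpha}\Bigr)^2\int f'^2dx,\qquad
\int_0^1v^q=\int p^\alpha dx,
\]
where $q:=\frac{2(\alpha-1)}{\alpha+1}\in(-2,2)\setminus\{0\}$. Hence
$v\in H^1_0(0,1)$ and
\begin{equation}\label{eq:quantile}
N_\alpha(p)I_\alpha(p)=\frac{4\alpha}{(\alpha+1)^2}
\Bigl(\int_0^1v'^2\Bigr)\Bigl(\int_0^1v^q\Bigr)^{-2/q}.
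\end{equation}

Let $v_*$ correspond to $p_*$. Note that $p_*^{(\alpha-1)/2}$ is a multiple of
$\cos x$ or $\cosh x$. Applying $\frac{d}{dy}=\frac1{p_*}\frac{d}{dx}$ twice,
we find
\[
v_*'=\frac{\alpha+1}{\alpha-1}\,\frac{d}{dx}p_*^{\frac{\alpha-1}2},\qquad
v_*''=-\kappa p_*^{\frac{\alpha-3}2}=-\kappa v_*^{q-1},\qquad
\kappa:=\frac{\alpha+1}{|\alpha-1|}.
\]
For $\psi\in C_c^\infty(0,1)$, integration by parts gives
\[
\int_0^1\psi'^2-\kappa\int_0^1v_*^{q-2}\psi^2
=\int_0^1\Bigl(\psi'-\frac{v_*'}{v_*}\psi\Bigr)^2\ge0.
\]
By density and Fatou's lemma, the left side is nonnegative on $H_0^1(0,1)$.
Since $q<2$, Jensen's inequality for the probability measure proportional to
$v_*^q\,dy$ now yields
\begin{equation}\label{eq:jensen}
\int_0^1v'^2\ \ge\ \kappa\int_0^1\Bigl(\frac{v}{v_*}\Bigr)^2v_*^q
\ \ge\ \kappa\Bigl(\int_0^1v_*^q\Bigr)^{1-2/q}\Bigl(\int_0^1v^q\Bigr)^{2/q}.
\end{equation}
Both steps are equalities for $v=v_*$, because the boundary term $v_*v_*'$ is a
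multiple of $\frac{d}{dx}p_*^\alpha$ and vanishes at both ends. As
$1-\frac2q=-\frac2{\alpha-1}$, \eqref{eq:quantile} gives
$r_{\alpha,1}=\frac{4\alpha}{|\alpha^2-1|}N_\alpha(p_*)$, which is
\eqref{eq:r1}.

Equality in \eqref{eq:jensen} holds exactly when $v/v_*$ is constant. If $F_*$
is the distribution function of $p_*$, this says that
$F'=b\,p_*(F_*^{-1}(F))$ on $\{0<F<1\}$ for some $b>0$. Equivalently,
$F_*^{-1}(F(x))=bx+c$ there. This proves (i).

We have $L\to2$ as $\alpha\to0$ and $L\to\pi$ as $\alpha\to\infty$, so the two
limits of $\alpha r_{\alpha,1}$ follow from \eqref{eq:r1}. For
$p=\frac12e^{-|x|}$ we have $I_\alpha(p)=\alpha$ and
$N_\alpha(p)=4\alpha^{-2/(1-\alpha)}$, which completes (ii). The convergence of
$p_*$ in (iii) follows by dominated convergence.
\end{IEEEproof}

\subsection{Dimension $n\ge2$}

Put $\mu:=1+\frac n2(\alpha-1)$, which has the sign of $\alpha-\frac{n-2}n$. As
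in \cite{WY}, the substitution $f=p^{\alpha/2}$ gives
\begin{equation}\label{eq:Q}
N_\alpha(p)I_\alpha(p)=\cQ(f):=\frac4\alpha\int|\nabla f|^2dx\,
\Bigl(\int f^2dx\Bigr)^{\frac{\mu}{1-\mu}}
\Bigl(\int f^{2/\alpha}dx\Bigr)^{\frac{\alpha}{\mu-1}}.
\end{equation}
The functional $\cQ$ is invariant under $f\mapsto af(b\,\cdot+c)$ for $a,b>0$.
When $\mu=0$, the factor $\int f^2$ cancels. In that case we read
$N_\alpha I_\alpha$ as $\cQ$ and also allow $f\notin L^2$. This convention is
needed for extremizers to exist when $n=3,4$. It does not change the infimum,
since $\cQ((f-\varepsilon)_+)\to\cQ(f)$.

For $\mu\ge0$, set
\[
m:=\max\{2,2/\alpha\},\qquad s:=\min\{2,2/\alpha\},\qquad
\lambda:=\begin{cases}1,&\mu>0,\\0,&\mu=0.\end{cases}
\]
A \emph{ground state} is a solution $u\in C^2[0,T)$, with $0<T\le\infty$, of
\begin{equation}\label{eq:ode}
u''+\frac{n-1}{t}u'+u^{m-1}=\lambda u^{s-1},\qquad u'(0)=0,\qquad
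u>0>u'\ \text{ on }(0,T),
\end{equation}
such that $u(T-)=0$, and $u'(T-)=0$ if $T<\infty$. We extend it by zero beyond
$T$.\footnote{For $\lambda=1$ these are the positive decreasing solutions of
\cite{WY}. Indeed, an interior zero of $u'\le0$ would force $u''=0$ and $u=1$
at that point, and hence $u\equiv1$.}
Write $M_\beta:=\int_{\R^n}u^\beta(|x|)dx$.

\begin{thm}\label{thm:sub}
Let $n\ge2$, $\alpha>\frac{n-2}{n}$, and $\alpha\ne1$.

\textup{(i)} There is exactly one ground state $u$. It has $T<\infty$ if
$\alpha>1$, and $T=\infty$ if $\alpha<1$.

\textup{(ii)} We have $M_2=\mu M_{2/\alpha}$ and
\begin{equation}\label{eq:rn}
r_{\alpha,n}=\frac{2n|\alpha-1|}{\alpha}\,\mu^{\frac{\mu}{1-\mu}}
M_{2/\alpha}^{2/n}.
\end{equation}

\textup{(iii)} The extremizers are exactly the densities
$b^nM_{2/\alpha}^{-1}u^{2/\alpha}(|bx+c|)$ with $b>0$ and $c\in\R^n$.
\end{thm}

\begin{thm}\label{thm:crit}
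Let $n\ge3$. \textup{(i)} If $\alpha=\frac{n-2}{n}$, then
$r_{\alpha,n}=4\pi n^2\bigl(\Gamma(\frac n2)/\Gamma(n)\bigr)^{2/n}$. With the
convention above, the extremizers are exactly the probability densities
$a(1+b|x-x_0|^2)^{-n}$ with $a,b>0$ and $x_0\in\R^n$.

\textup{(ii)} If $0<\alpha<\frac{n-2}{n}$, then $r_{\alpha,n}=0$.
\end{thm}

\begin{rem}\label{rem:two}
Since $\frac{\mu}{1-\mu}=-1-\frac{2}{n(\alpha-1)}$, formula \eqref{eq:rn} is
the constant of \cite[Theorems 2--4]{WY} for $\alpha>1$. Substituting
$M_{2/\alpha}=M_2/\mu$ gives the form used there for $\alpha<1$. The
normalizing factor $b^n$ of the extremizers is printed there as $b$.
\end{rem}

We prepare the proofs with two lemmas. Let $\mu\ge0$, and fix \emph{any} ground
state $u$ if $\lambda=1$; one exists by Lemma~\ref{lem:exist} in the appendix.
If $\lambda=0$, take
\begin{equation}\label{eq:bubble}
u(t)=\Bigl(1+\frac{t^2}{n(n-2)}\Bigr)^{-\frac{n-2}{2}}.
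\end{equation}
With $d\nu:=t^{n-1}dt$, we have
\begin{equation}\label{eq:int}
t^{n-1}u'\text{ is bounded},\qquad u'^2,\ u^m,\ \lambda u^s\in L^1(\nu).
\end{equation}
This is clear unless $\lambda=1$ and $T=\infty$. In that case
$t^{n-1}u'=\int_0^t(u^{s-1}-u^{m-1})d\nu$ is negative, while the integrand is
eventually at least $\frac12u^{s-1}$. So $t^{n-1}u'$ is bounded and
$u^{s-1}\in L^1(\nu)$. As $u$ is bounded and $\int|u'|dt<\infty$,
\eqref{eq:int} follows.

Introduce the constants
\[
\delta:=\frac12-\frac1m,\qquad \gamma:=1-\frac sm,\qquad k:=\frac4{m+2}\le1.
\]
Then $0\le n\delta<1$ if $\lambda=1$, and $n\delta=1$ if $\lambda=0$. The
comparison will produce three weights on $(0,T)$,
\[
A:=k\Bigl(\frac m2u'^2-uu''\Bigr),\qquad B:=-k(n-1)\frac{uu'}{t},\qquad
C:=\frac{2\lambda}{s}u^s,
\]
and it depends on the sign of the combination
\[
H:=(1-\delta)A-\delta B-\gamma C.
\]

\begin{lem}\label{lem:H}
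On $(0,T)$ we have $H\ge0$, $A>0$, and
\begin{equation}\label{eq:Hprime}
tH'=B-(n-1)A.
\end{equation}
Moreover, $t_j^nH(t_j)\to0$ along some sequence $t_j\uparrow T$.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:ode}, the energy $E:=u'^2+\frac2mu^m-C$ satisfies
\begin{equation}\label{eq:E}
tE'=-2(n-1)u'^2.
\end{equation}
Since $(1-\delta)k=\frac2m$, equation \eqref{eq:ode} also gives
$(1-\delta)(A+B)=E+\gamma C$, that is, $H=E-B$. Differentiating $B$ and using
$\frac{km}2=2-k$, we get $tB'=(n-1)(A-2u'^2)-B$. This proves \eqref{eq:Hprime}.

Let $\ell:=\frac{n-1}{1-\delta}$, so that $1-\ell\delta=n-\ell$. Adding
$\ell H$ to \eqref{eq:Hprime} eliminates $A$:
\begin{equation}\label{eq:chi}
(t^\ell H)'=t^{\ell-1}u^s\chi,\qquad
\chi:=(n-\ell)Bu^{-s}-\frac{2\lambda\ell\gamma}{s}.
\end{equation}
If $\lambda=0$, then $\ell=n$ and $\chi=0$, so $H\equiv0$.

Let $\lambda=1$, so that $0<\ell<n$. If $T<\infty$, then $H=E-B\to0$ at $T$. If
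$T=\infty$, then $H\in L^1(\nu)$ by \eqref{eq:int}, because
$|uu'|\le u^2+u'^2$ and $s\le2$. In both cases the sequence $t_j$ exists.

Thus $t^\ell H$ tends to zero at $0$ and along $t_j$. If it took a negative
value, it would have a negative local minimum. At that point $\chi=0$ and
$tH'=-\ell H>0$. From $B=E-H$ and \eqref{eq:E}, we would have there
\[
tu^s\,(Bu^{-s})'=-tH'-(n-1)(2-sk)u'^2<0.
\]
Hence $\chi'<0$, and \eqref{eq:chi} gives $(t^\ell H)''<0$, which is impossible
at a minimum. So $H\ge0$.

Finally, $(1-\delta)A=H+\delta B+\gamma C>0$, since $\gamma C>0$ if
$\lambda=1$ and $\delta B>0$ if $\lambda=0$.
\end{IEEEproof}

For $f\ge0$ on $(0,\infty)$, define
$\cE(f):=\int_0^\infty\bigl(f'^2+\frac{2\lambda}{s}f^s\bigr)d\nu$.

\begin{lem}\label{lem:compare}
Let $f\ge0$ be nonincreasing and locally absolutely continuous on $(0,\infty)$,
with $\int f^md\nu=\int u^md\nu$. Then $\cE(f)\ge\cE(u)$. Equality implies
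$f=u$ if $\lambda=1$, and $f=b^{n/m}u(b\,\cdot)$ for some $b>0$ if $\lambda=0$.
\end{lem}

\begin{IEEEproof}
We may assume $\cE(f)<\infty$.

\emph{Step 1: change of variables.} Define $S$ on $(0,T)$ by
\[
\int_0^{S(t)}f^md\nu=\int_0^tu^md\nu.
\]
It is an increasing $C^1$ diffeomorphism onto $\{f>0\}$. Put
$\sigma:=S/t$ and $J:=S'\sigma^{n-1}$, so that $f(S)^mJ=u^m$, and let
\[
w_A:=J^\delta/S',\qquad w_B:=J^\delta/\sigma,\qquad w_C:=J^\gamma.
\]
Consider $\Phi:=-ku'u^{-m/2}S^{n-1}$ and
$G:=f(S)^{1+m/2}=u^{1+m/2}J^{\delta-1}$. Differentiation gives
\[
-\Phi G'=2u'f'(S)\sqrt J\;t^{n-1},\qquad \Phi'G=(Aw_A+Bw_B)\,t^{n-1}.
\]
Since $A,B>0$, the function $\Phi$ increases from $\Phi(0+)=0$, while $G$
decreases to $G(T-)=0$. By Tonelli's theorem,
$\int_0^T(-\Phi G')dt=\int_0^T\Phi'G\,dt$. Using
$f'(S)^2J\ge2u'f'(S)\sqrt J-u'^2$, we obtain
\[
\cE(f)=\int_0^T\bigl(f'(S)^2J+Cw_C\bigr)d\nu
\ge\int_0^T\bigl(Aw_A+Bw_B+Cw_C-u'^2\bigr)d\nu.
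\]
For $f=u$ this is an equality, with $w_A=w_B=w_C=1$. So all terms are
integrable, and
\begin{equation}\label{eq:step1}
\cE(f)-\cE(u)\ge\int_0^T\bigl[A(w_A-1)+B(w_B-1)+C(w_C-1)\bigr]d\nu.
\end{equation}

\emph{Step 2: logarithms.} Let $\xi:=S'/\sigma=1+t(\log\sigma)'$. Then
\[
w_A=\xi^{\delta-1}\sigma^{n\delta-1},\qquad
w_B=\xi^{\delta}\sigma^{n\delta-1},\qquad
w_C=\xi^\gamma\sigma^{n\gamma}.
\]
By \eqref{eq:Hprime}, $nH+tH'=(1-n\delta)(A+B)-n\gamma C$. Since $H\ge0$ and
$\log\xi\le\xi-1$,
\begin{align}
A\log w_A+B\log w_B+C\log w_C&=-H\log\xi-(nH+tH')\log\sigma\notag\\
&\ge-t^{1-n}\bigl(t^nH\log\sigma\bigr)'.\label{eq:key}
\end{align}
Write $\varphi(w):=w-1-\log w\ge0$. The integrand in \eqref{eq:step1} is
therefore at least $A\varphi(w_A)-t^{1-n}(t^nH\log\sigma)'$.

Suppose first that $f$ is bounded and has bounded support. Then $\sigma$ tends
to $(u(0)/f(0+))^{m/n}$ at $0$, so $t^nH\log\sigma$ vanishes there. Also
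$\sigma$ is bounded above near $T$, so
$\limsup_jt_j^nH(t_j)\log\sigma(t_j)\le0$. Integrating over $(0,t_j)$ and
letting $j\to\infty$ gives
\begin{equation}\label{eq:deficit}
\cE(f)-\cE(u)\ge\int_0^TA\,\varphi(w_A)\,d\nu\ge0.
\end{equation}
For general $f$, apply this to $f_i:=c_i\min\{(f-1/i)_+,i\}$, where
$c_i\downarrow1$ restores the value of $\int f^md\nu$. We have
$\cE(f_i)\le c_i^2\cE(f)$. Moreover, $f_i\to f$ in $L^m(\nu)$ and locally
uniformly on $(0,\infty)$. Hence the corresponding maps $S$ converge pointwise,
and so do the functions $w_A=(f(S)/u)^{1+m/2}\sigma^{n-1}$. Fatou's lemma gives
\eqref{eq:deficit} for $f$.

\emph{Step 3: equality.} If $\cE(f)=\cE(u)$, then $w_A\equiv1$. This means
$S'=(S/t)^\theta$ with $\theta:=\frac{(n-1)\delta}{1-\delta}$. If $\lambda=1$,
then $\theta<1$, and $S(0+)=0$ forces $S=t$. If $\lambda=0$, then $\theta=1$
and $S=t/b$ for some $b>0$. The claim follows from $f(S)^mJ=u^m$.
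\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:sub} and~\ref{thm:crit}]
Let $\mu\ge0$. Write $U(x):=u(|x|)$ and $K:=\int|\nabla U|^2dx$. Given $f$ as
in \eqref{eq:Q}, we use the invariance of $\cQ$ to arrange that
$\int f^mdx=M_m$ and, if $\lambda=1$, that $\int f^sdx=M_s$. Let $f^*$ be the
symmetric decreasing rearrangement of $f$. Lemma~\ref{lem:PS} in the appendix
and Lemma~\ref{lem:compare} give
\[
\int|\nabla f|^2dx\ge\int|\nabla f^*|^2dx\ge K.
\]
Hence $\cQ(f)\ge\cQ(U)$, and $r_{\alpha,n}=\cQ(U)$. If equality holds, then
$f^*=aU(b\,\cdot)$ by Lemma~\ref{lem:compare}. Since $u'<0$ on $(0,T)$,
Lemma~\ref{lem:PS} shows that $f$ is a translate of $f^*$. This identifies the
extremizers in both theorems.

We next evaluate $\cQ(U)$. Multiplying \eqref{eq:ode} by $u$ and integrating,
with \eqref{eq:int} for the boundary term, gives $K+M_s=M_m$ if $\lambda=1$,
and $K=M_m$ if $\lambda=0$. In the latter case
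$\cQ(U)=\frac{4n}{n-2}M_m^{2/n}$, and \eqref{eq:bubble} gives
$M_m=(\pi n(n-2))^{n/2}\Gamma(\frac n2)/\Gamma(n)$. This proves
Theorem~\ref{thm:crit}(i).

If $\lambda=1$, Lemma~\ref{lem:compare} applied to $b^{n/m}u(b\,\cdot)$ shows
that $b^{2(1-n\delta)}K+\frac2sb^{-n\gamma}M_s$ is minimal at $b=1$. Thus
$(1-n\delta)K=|\mu-1|M_s$. Here $1-n\delta$ equals $1$ for $\alpha>1$ and $\mu$
for $\alpha<1$. Together with $K+M_s=M_m$, this yields in both cases
\[
K=|\mu-1|M_{2/\alpha},\qquad M_2=\mu M_{2/\alpha}.
\]
Substitution in \eqref{eq:Q} gives \eqref{eq:rn}.

We turn to Theorem~\ref{thm:sub}(i). The ground state $u$ was arbitrary, so any
other ground state also minimizes $\cQ$ and has the form $au(b\,\cdot)$.
Equation \eqref{eq:ode} then forces $a^{m-2}=b^2=a^{s-2}$, so $a=b=1$. If
$\alpha>1$, then $s<2$, and $E=H+B\ge0$ gives $u'^2\ge u^s/s$ near $T$. So
$u^{1-s/2}$ decreases at least linearly there, and $T<\infty$. If $\alpha<1$,
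then $s=2$ and the nonlinearity is locally Lipschitz. Uniqueness for the
initial value problem excludes $u(T)=u'(T)=0$, so $T=\infty$.

Finally, let $\mu<0$ and $f_i:=\min\{(|x|^{-n\alpha/2}-1)_+,i\}$. Since
$n\alpha<n-2$, the integrals $\int|\nabla f_i|^2dx$ are bounded, whereas
$\int f_i^2dx\ge\int f_1^2dx>0$ and $\int f_i^{2/\alpha}dx\to\infty$. Both
exponents in \eqref{eq:Q} are negative, so $\cQ(f_i)\to0$. This proves
Theorem~\ref{thm:crit}(ii).
\end{IEEEproof}

\section{Concluding remarks}\label{sec:end}

The transport proofs in \cite{CNV,DELL} concern inequalities with explicit
extremizers. Lemma~\ref{lem:compare} needs no formula for the ground state,
because its differential equation already gives \eqref{eq:Hprime} and the sign
of $H$. The function $H$ vanishes identically in the Sobolev case, and the same
definition gives $H\equiv0$ for $n=1$. These are the two cases of
\eqref{eq:main} treated by those transport proofs. The applications of
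\eqref{eq:main} to entropy power and Cram\'er--Rao inequalities are developed
in \cite{WY}, and we have not revisited them.

\appendices
\section{Useful lemmas in proofs}

The first lemma is the P\'olya--Szeg\H{o} inequality, with the equality case of
Brothers and Ziemer \cite{BZ}. For the form below, see \cite[Theorem 1]{BF} and
the comments that follow it.

\begin{lem}\label{lem:PS}
Let $f\ge0$ on $\R^n$ have $\nabla f\in L^2$, and let $\{f>a\}$ have finite
measure for all $a>0$. Let $f^*$ be the radial nonincreasing function
equimeasurable with $f$. Then $\|\nabla f^*\|_2\le\|\nabla f\|_2$. If equality
holds and $\nabla f^*\ne0$ almost everywhere on
$\{0<f^*<\operatorname{ess\,sup}f\}$, then $f$ is a translate of $f^*$.
\end{lem}

The second lemma says only that \eqref{eq:ode} has a solution, and makes no
claim about optimality or uniqueness. It is known \cite{BLP,GST}. For
completeness we include a proof by the shooting method of those papers.

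\begin{lem}\label{lem:exist}
If $n\ge2$, $\alpha>\frac{n-2}{n}$, and $\alpha\ne1$, then a ground state
exists.
\end{lem}

\begin{IEEEproof}
In this proof $\lambda\in[0,1)$ is a parameter. Solve \eqref{eq:ode} with
$u(0)=1$ on the largest interval $(0,T)$ where $u>0>u'$. It is nonempty since
$nu''(0)=\lambda-1$. By \eqref{eq:E}, the energy $E$ decreases to a limit
$e(\lambda)$ as $t\uparrow T$, and $|u'|\le c_0:=(\frac2m+\frac2s)^{1/2}$. Since
$u$ and $E$ have limits at $T$, so does $u'$.

First, $e(\lambda)\ge0$ implies $u(T-)=0$. Suppose instead that $z:=u(T-)>0$.
Then $u'(T-)=0$, by maximality if $T<\infty$ and by boundedness of $u$
otherwise. So $z^m/m\ge\lambda z^s/s$, and $u^{m-1}-\lambda u^{s-1}$ is bounded
below on $(0,T)$ by some $\varepsilon>0$. Integrating \eqref{eq:ode} gives
$u'\le-\varepsilon t/n$, which contradicts $u'(T-)=0$.

Next, \eqref{eq:E} gives
\[
E(t)-2(n-1)c_0\,u(t)/t\le e(\lambda)\le E(t)\qquad(0<t<T).
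\]
If $e(\lambda)<0$, the right side is negative for some $t$. If $e(\lambda)>0$,
the left side is positive for some $t$, since $u(T-)=0$. By continuous
dependence on $\lambda$, both $\{e<0\}$ and $\{e>0\}$ are open in $[0,1)$. The
first set contains $(\frac sm,1)$, where $E(0)<0$.

The second set contains $0$. Indeed, for $\lambda=0$ Pohozaev's identity reads
\[
\bigl(t^nE+(n-2)t^{n-1}uu'\bigr)'=2(1-n\delta)t^{n-1}u^m>0,
\]
so $t^nE\ge c_1>0$ near $T$. It therefore suffices to show that $T<\infty$.
Suppose that $T=\infty$. Integrating \eqref{eq:ode} gives $-u'\ge tu^{m-1}/n$.
Hence $u^m=O(t^{-1/\delta})$ if $m>2$, and $u\le e^{-t^2/(2n)}$ if $m=2$. In
either case $t^nu^m\to0$, so $-u'\ge c_2t^{-n/2}$ for large $t$, with $c_2>0$.
Integrating over $(t,2t)$ gives $t^nu^m\ge c_3t^{m(1-n\delta)}\to\infty$, a
contradiction.

Since $[0,1)$ is connected, $e(\lambda)=0$ for some $\lambda\in(0,1)$, and then
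$u(T-)=u'(T-)=0$. Choose $a,b>0$ with $\lambda a^{m-s}=1$ and $b^2=a^{m-2}$.
Then $au(b\,\cdot)$ is a ground state of \eqref{eq:ode} with coefficient $1$ in
place of $\lambda$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Agueh} M.~Agueh, ``Gagliardo--Nirenberg inequalities involving the
gradient $L^2$-norm,'' \emph{C. R. Math. Acad. Sci. Paris}, vol.~346,
pp.~757--762, 2008.

\bibitem{Aubin} T.~Aubin, ``Probl\`emes isop\'erim\'etriques et espaces de
Sobolev,'' \emph{J. Differential Geom.}, vol.~11, pp.~573--598, 1976.

\bibitem{BLP} H.~Berestycki, P.-L.~Lions, and L.~A.~Peletier, ``An ODE approach
to the existence of positive solutions for semilinear problems in $\R^N$,''
\emph{Indiana Univ. Math. J.}, vol.~30, pp.~141--157, 1981.

\bibitem{BCG} S.~G.~Bobkov, G.~P.~Chistyakov, and F.~G\"otze, ``Fisher
information and the central limit theorem,'' \emph{Probab. Theory Related
Fields}, vol.~159, pp.~1--59, 2014.

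\bibitem{BR} S.~G.~Bobkov and C.~Roberto, ``Entropic isoperimetric
inequalities,'' in \emph{High Dimensional Probability IX}. Springer, 2023,
pp.~97--121.

\bibitem{BO} H.~Brezis and L.~Oswald, ``Remarks on sublinear elliptic
equations,'' \emph{Nonlinear Anal.}, vol.~10, pp.~55--64, 1986.

\bibitem{BZ} J.~E.~Brothers and W.~P.~Ziemer, ``Minimal rearrangements of
Sobolev functions,'' \emph{J. Reine Angew. Math.}, vol.~384, pp.~153--179,
1988.

\bibitem{BF} A.~Burchard and A.~Ferone, ``On the extremals of the
P\'olya--Szeg\H{o} inequality,'' \emph{Indiana Univ. Math. J.}, vol.~64, 2015;
arXiv:1407.6567.

\bibitem{CL} E.~A.~Carlen and M.~Loss, ``Sharp constant in Nash's inequality,''
\emph{Internat. Math. Res. Notices}, no.~7, pp.~213--215, 1993.

\bibitem{CNV} D.~Cordero-Erausquin, B.~Nazaret, and C.~Villani, ``A
mass-transportation approach to sharp Sobolev and Gagliardo--Nirenberg
inequalities,'' \emph{Adv. Math.}, vol.~182, pp.~307--332, 2004.

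\bibitem{DELL} J.~Dolbeault, M.~J.~Esteban, A.~Laptev, and M.~Loss,
``One-dimensional Gagliardo--Nirenberg--Sobolev inequalities: remarks on
duality and flows,'' \emph{J. London Math. Soc. (2)}, vol.~90, pp.~525--550,
2014.

\bibitem{GST} F.~Gazzola, J.~Serrin, and M.~Tang, ``Existence of ground states
and free boundary problems for quasilinear elliptic operators,'' \emph{Adv.
Differential Equations}, vol.~5, pp.~1--30, 2000.

\bibitem{Kwong} M.~K.~Kwong, ``Uniqueness of positive solutions of
$\Delta u-u+u^p=0$ in $\R^n$,'' \emph{Arch. Rational Mech. Anal.}, vol.~105,
pp.~243--266, 1989.

\bibitem{LW} J.-G.~Liu and J.~Wang, ``On the best constant for
Gagliardo--Nirenberg interpolation inequalities,'' arXiv:1712.10208.

\bibitem{Nagy} B.~Sz.-Nagy, ``\"Uber Integralungleichungen zwischen einer
Funktion und ihrer Ableitung,'' \emph{Acta Univ. Szeged. Sect. Sci. Math.},
vol.~10, pp.~64--74, 1941.

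\bibitem{ST} J.~Serrin and M.~Tang, ``Uniqueness of ground states for
quasilinear elliptic equations,'' \emph{Indiana Univ. Math. J.}, vol.~49,
pp.~897--923, 2000.

\bibitem{SW} N.~Shioji and K.~Watanabe, ``A generalized Poho\v{z}aev identity
and uniqueness of positive radial solutions of $\Delta u+g(r)u+h(r)u^p=0$,''
\emph{J. Differential Equations}, vol.~255, pp.~4448--4475, 2013.

\bibitem{Talenti} G.~Talenti, ``Best constant in Sobolev inequality,''
\emph{Ann. Mat. Pura Appl.}, vol.~110, pp.~353--372, 1976.

\bibitem{Weinstein} M.~I.~Weinstein, ``Nonlinear Schr\"odinger equations and
sharp interpolation estimates,'' \emph{Comm. Math. Phys.}, vol.~87,
pp.~567--576, 1983.

\bibitem{WY} H.~Wu and L.~Yu, ``Entropic isoperimetric and Cram\'er--Rao
inequalities for R\'enyi--Fisher information,'' \emph{IEEE Trans. Inf. Theory},
vol.~72, no.~2, pp.~901--920, 2026; arXiv:2504.01837. Theorem numbers and
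corrections refer to the arXiv text.

\end{thebibliography}
\end{document}
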